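# Super Efficiency in an Infinite Dimensional Space Where Every Closed Normal Cone Has a Bounded Base

Claude

*Autonomous unpublished manuscript*

*Abstract:* We construct an infinite dimensional separable reflexive Banach space in which every closed normal cone has a bounded base, and every non-empty closed convex set with closed affine hull has non-empty relative interior. In this space, non-empty closed bounded sets have super efficient points for every closed normal ordering cone. The Lagrange multiplier and saddle point theorems of Borwein and Zhuang hold there, under Slater's condition, for every closed pointed ordering cone. An example shows that hereditary indecomposability alone does not force normal cones to have bounded bases.

*Key words:* Super efficiency, normal cone, bounded base, relative interior, Lagrange Multiplier Theorem, hereditarily indecomposable space

The existence, scalarization and multiplier theorems of Borwein and Zhuang [B-Z 1], [B-Z 2] assume that the ordering cone has a bounded base. In finite dimensions this is the same as normality of the cone. In Hilbert space it is not: Example 4 of [B-Z 2] is a compact ellipsoid in $\ell_2$ with no super efficient point for the non-negative orthant. The same cone defeats the norm density theorem [D-D-M 1], and bounded bases are still assumed in recent multiplier theory [G-M 2].

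It is natural to suppose that such examples exist in every infinite dimensional Banach space. A cone has a bounded base exactly when the norm of a sum of its elements is comparable to the sum of their norms, so this would be a Dvoretzky–Rogers theorem for cones.

In this paper we show that the supposition is false. We construct an infinite dimensional reflexive space $X$ in which every closed normal cone has a bounded base. In the same space, a non-empty closed convex set has non-empty relative interior as soon as its affine hull is closed. In particular, every closed generating cone has an interior point. Both facts follow from a theorem about pairs of cones, valid in every quotient of a subspace of $X$ or $X^*$ (Theorem 11). We deduce existence and density of super efficient points in these spaces for all closed normal cones, and scalarization and multiplier theorems for all closed pointed cones. We know of no earlier infinite dimensional Banach space with either property. Such a space cannot be classical, since it can contain no unconditional basic sequence.

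The method of construction is due to Gowers and Maurey [Go-M 1], and rests on [Schlumprecht 1] and [M-R 1]. We use it in the form given in [A-T 1]. Lemmas 5, 6 and 9 are versions of the standard estimates of that theory, and are proved here in full. The closest earlier result is that of Ferenczi [Ferenczi 1]: every infinite dimensional quotient of a subspace of the Gowers–Maurey space is hereditarily indecomposable. This is the statement of Theorem 11(a), for that space, when the two cones are linear subspaces. The statement for cones is strictly stronger than hereditary indecomposability, as Example 12 shows. General references are [Jameson 1] for cones and [L-T 1] for bases.

All spaces are real, and $B$ denotes the closed unit ball. An *ordering cone* is a closed convex pointed cone other than $\{0\}$. The positive dual of a cone $K$ is $K^+$.

**Definition 1:** Two convex cones $K_1,K_2$ in a Banach space $Y$ are *at a positive angle* if there is $M$ with

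$$\|v\|\le M\|v-w\|\qquad\text{for all } v\in K_1,\ w\in K_2 .$$

This relation is symmetric. A point $x$ of a set $C$ is *super efficient* for the ordering cone $S$, written $x\in SE(C,S)$, if $K:=\operatorname{cl}\operatorname{cone}(C-x)$ satisfies $K\cap(B-S)\subset MB$ for some $M$ [B-Z 1]. Equivalently, $K$ and $-S$ are at a positive angle.

A cone $S$ is *normal* if $S$ and $-S$ are at a positive angle. It is *well-based* if some $\phi\in Y^*$ satisfies $\phi(s)\ge\|s\|$ on $S$. An ordering cone is well-based if and only if it has a closed bounded base, and if and only if $\operatorname{int}S^+\ne\emptyset$. Well-based cones are normal.

For convex $C$, super efficiency is equivalent to

$$Y^*=K^+-S^+ \tag{1}$$

by [B-Z 1]. We also use the following results.

**Theorem 2** ([B-Z 1]): *Let $S$ be a well-based ordering cone in a Banach space, and let $C$ be non-empty.*

*(a) If $C$ is closed and bounded, then $SE(C,S)\neq\emptyset$.*

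*(b) If $C$ is weakly compact and convex, then $SE(C,S)$ is norm dense in the set of efficient points of $C$.*

*(c) If $C$ is convex and $x\in C$, then $x\in SE(C,S)$ if and only if $\phi(C-x)\ge0$ for some $\phi\in\operatorname{int}S^+$.*

We begin by describing the spaces in which Example 4 of [B-Z 2] has no analogue.

**Theorem 3:** *For a Banach space $Y$ the following are equivalent.*

*(a) For every normal ordering cone, every non-empty closed bounded set has a super efficient point.*

*(b) The same holds for every non-empty compact convex set.*

*(c) Every normal ordering cone is well-based.*

*(d) $Y$ contains no copy of $\ell_1$, and no weakly null sequence of unit vectors in $Y$ generates a normal cone.*

*A space with these properties contains no unconditional basic sequence.*

*Proof:* Theorem 2 gives (c)⇒(a), and (a)⇒(b) is trivial.

By separation, a cone $S$ fails to be well-based exactly when $0$ lies in the closed convex hull of its unit vectors. In that case there is a separable closed subspace $Y_0$ such that $S_0:=S\cap Y_0$ is not well-based.

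(b)⇒(c). Let $S$ be any ordering cone which is not well-based. Take a compact operator $T:\ell_2\to Y_0$ with dense range, and let $C:=T(B)$. Let $x=Tb$ with $b\in B$. The cone $\operatorname{cl}\operatorname{cone}(C-x)$ contains the closure of $T(b^\perp)$. Hence it contains $\ker\psi$ for some non-zero $\psi\in Y_0^*$.

If $x$ were super efficient, we would have $\|s\|\le M|\psi(s)|$ on $S_0$ for some $M$. Since $S_0$ is convex and pointed, $\psi$ could not take both signs on it, and $S_0$ would be well-based. So $SE(C,S)=\emptyset$.

(c)⇒(d). A normalized unconditional basic sequence generates a normal cone, which is well-based only if the sequence is equivalent to the unit vector basis of $\ell_1$. The space $\ell_1$ contains a copy of $(\sum\ell_2^n)_{\ell_1}$, whose natural basis is not of that kind. So (c) excludes all unconditional basic sequences, and in particular $\ell_1$. Also, the closure of a normal cone is normal, and a well-based cone contains no weakly null sequence of unit vectors.

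(d)⇒(c). Suppose that $S$ is normal but not well-based. Let $\Sigma$ be the set of unit vectors of $S_0$, and let $Q$ be its weak\* closed convex hull in $Y_0^{**}$. Then $0\in Q$. The elements of $Q$ are non-negative on $S_0^+$, and $Y_0^*=S_0^+-S_0^+$ by (1) with $C=S_0$. So $0$ is an extreme point of $Q$, and by Milman's theorem it lies in the weak closure of $\Sigma$.

In a separable space not containing $\ell_1$, every bounded set is weakly sequentially dense in its weak closure [Rosenthal 1]. Thus $\Sigma$ contains a weakly null sequence, contrary to (d). ■

We now construct an infinite dimensional space with these properties. Put

$$m_j:=2^{2^j},\qquad s_j:=2^{j+1},\qquad n_1:=2,\qquad n_j:=m_{j+1}\,n_{j-1}^{\,s_j+1}\quad(j\ge2),$$

so that $m_{j+1}=m_j^2=2^{s_j}$.

A *rational vector* is a finitely supported sequence of rationals. The *range* of a finitely supported vector is the smallest interval of integers containing its support. Vectors are *successive*, written $x<y$, if their ranges are. We write $Ex$ for the restriction of $x$ to an interval $E$.

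Consider the tuples $(k;f_1,\dots,f_i)$, where $k$ is odd, $i\ge0$ and the $f_t$ are rational vectors. Fix an injection $\sigma$ from these tuples into the even positive integers such that

$$m_{\sigma(k;f_1,\dots,f_i)}\ge n_k^2 . \tag{2}$$

**Definition 4:** Let $D$ be the smallest set of rational vectors with the following properties.

(D1) $D$ contains the coordinate functionals $e_n^*$. It is closed under restriction to intervals and under rational convex combinations.

(D2) If $j$ is even, $d\le n_j$ and $f_1<\dots<f_d$ lie in $D$, then $m_j^{-1}(f_1+\dots+f_d)\in D$.

(D3) If $k$ is odd, $f_1<\dots<f_{n_k}$, and each $f_i$ is produced by (D2) with $j=\sigma(k;f_1,\dots,f_{i-1})$, then $m_k^{-1}(f_1+\dots+f_{n_k})\in D$.

(D4) $D=-D$.

Let $X$ be the completion of the finitely supported real sequences under $\|x\|:=\sup_{f\in D}|f(x)|$. Let $D_+$ and $X_+$ be defined in the same way, but with (D4) omitted.

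Everything up to and including Lemma 9 applies to $X_+$ and $D_+$ as well as to $X$ and $D$.

The unit vectors $e_n$ form a normalized basis, and $\|Ex\|\le\|x\|$ for every interval $E$. We say that $h$ has *weight* $j$ if $h=\pm Ef$, where $E$ is an interval and $f$ is produced by (D2) or (D3) with index $j$. A functional may have several weights. By minimality, every element of $D$ is a convex combination of $0$, of functionals $\pm e_n^*$ and of functionals having a weight. So these suffice to compute the norm.

Let $[x]_d$ be the supremum of $\sum_r\|E_rx\|$ over all families of at most $d$ successive intervals. If $h$ has weight $j$, then

$$|h(x)|\le [x]_{n_j}/m_j\qquad\text{and}\qquad |h(x)|\le\|x\|_{\ell_1}/m_j . \tag{3}$$

For $u_1<\dots<u_N$, let $\nu(E)$ be the number of $u_i$ whose range meets $E$. Any $d$ successive intervals satisfy $\sum_r\nu(E_r)\le N+d$. Hence

$$[u_1+\dots+u_N]_d\le (N+d)\max_i\|u_i\| . \tag{4}$$

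Our first lemma shows that, for long sums, only large weights need to be examined.

**Lemma 5:** *Let $k\ge2$ and $1/m_{k+1}\le\theta\le1$. Let $u$ be the sum of $n_k$ successive vectors of norm at most $\kappa$. Suppose that*

$$|h(Eu)|\le\kappa(\theta\nu(E)+1)$$

*for every interval $E$ and every $h$ of weight at least $k$. Then $[u]_{n_{k-1}}\le8\kappa\theta n_k$.*

*Proof:* Write $N=n_k$, $n=n_{k-1}$ and $s=s_k$. The coordinates of $u$ are at most $\kappa$ in absolute value, and (3) applies to the weights below $k$. So for every interval $E$,

$$\|Eu\|\le\kappa(\theta\nu(E)+1)+\tfrac12[Eu]_n .$$

Summing over $d$ successive intervals gives

$$[u]_d\le\kappa\theta N+2\kappa d+\tfrac12[u]_{dn}.$$

Apply this for $d=n,n^2,\dots,n^s$. Since $n^{s+1}\le N$, (4) gives $[u]_{n^{s+1}}\le2\kappa N$. Therefore

$$[u]_n\le2\kappa\theta N+4\kappa n^s+2^{-s}\cdot2\kappa N .$$

Finally, $n^s\le\theta N$ and $2^{-s}\le\theta$. ■

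**Lemma 6:** *Let $k\ge2$. Suppose that $y_1<\dots<y_{n_k}$ and $k\le l_1<\dots<l_{n_k+1}$ satisfy*

$$[y_i]_{n_{l_i}}\le2^6,\qquad m_{k+1}\|y_i\|_{\ell_1}\le m_{l_{i+1}} .$$

*Then $x:=(m_k/n_k)\sum y_i$ satisfies*

$$\|x\|\le2^9,\qquad |h(x)|\le 2^9/m_{\min(j,k)}\quad\text{whenever $h$ has weight } j\ne k. \tag{5}$$

*Proof:* Let $u:=\sum y_i$, and let $h$ have weight $j\ge k$. By (3), $|h(Ey_i)|\le2^6/m_j$ if $j\le l_i$, and $|h(Ey_i)|\le1/m_{k+1}$ if $j>l_{i+1}$. At most one index $i$ falls in neither case. Hence

$$|h(Eu)|\le2^6\big(\nu(E)/m_{\min(j,k+1)}+1\big).$$

Lemma 5 with $\theta=1/m_k$ gives $[x]_{n_{k-1}}\le2^9$. This bounds $\|x\|$, and by (3) it proves (5) for $j<k$. For $j>k$, the displayed inequality and $n_k\ge m_k^2$ give $|h(x)|\le2^7/m_k$. ■

Suppose that, for every $d$, vectors $y$ with $[y]_d\le2^6$ are available arbitrarily far along the basis. Then the hypotheses of Lemma 6 can be met by choosing $l_1,y_1,l_2,y_2,\dots$ in turn.

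**Lemma 7:** *The spaces $X$ and $X_+$ are reflexive.*

*Proof:* By James's theorem, it suffices to show that the basis is shrinking and boundedly complete.

If it is not shrinking, there are a functional $\phi$, a number $\delta>0$ and successive unit vectors $u_i$ with $\phi(u_i)\ge\delta$. By (4), an average $y$ of $d$ of the $u_i$ has $[y]_d\le2$, and $\phi(y)\ge\delta$. Lemma 6 then gives $x$ with $\|x\|\le2^9$ and $\phi(x)\ge\delta m_k$. This is impossible for large $k$.

If it is not boundedly complete, there are $\delta>0$ and successive $u_i$ with $\|u_i\|>\delta$ and bounded partial sums. Choose $h_i\in D$, supported in the range of $u_i$, with $|h_i(u_i)|>\delta$. Among the first $2n_j$ numbers $h_i(u_i)$, at least $n_j$ have the same sign. For even $j$, (D2) gives $\|u_1+\dots+u_{2n_j}\|\ge\delta n_j/m_j$, which is unbounded. ■

The next two lemmas use only combinations with positive coefficients. This is what allows cones to take the place of subspaces.

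**Definition 8:** A pair of convex cones $L\subset X$, $L'\subset X^*$ is *rich* if the following holds. For all $d,p\in\mathbb N$ and $\varepsilon>0$ there are a finitely supported $y$ and a $g\in D$, both supported beyond $p$, with

$$g(y)=1,\qquad [y]_d\le2^6,\qquad \operatorname{dist}(y,L)<\varepsilon,\qquad\operatorname{dist}(g,L')<\varepsilon .$$

**Lemma 9:** *Let $(L_1,L_1')$ and $(L_2,L_2')$ be rich, and let $\eta>0$. There are $v_a\in L_a$ and $\phi_a\in L'_a$ $(a=1,2)$ such that*

$$(\phi_1+\phi_2)(v_1)>\tfrac12,\qquad \phi_1(v_1-v_2)>\tfrac12,\qquad\|\phi_1+\phi_2\|\,\|v_1-v_2\|<\eta . \tag{6}$$

*Proof:* Let $(L,L')$ be rich and let $j$ be even. Choose $n_j$ pairs $(y_i,g_i)$ as in Definition 8, supported in successive intervals, so that Lemma 6 applies with $j$ in place of $k$. Put

$$x:=(m_j/n_j)\sum y_i,\qquad f:=m_j^{-1}\sum g_i .$$

Then $f$ is produced by (D2) with index $j$, $f(x)=1$, and $x$ satisfies (5) with $j$ in place of $k$. We call $(x,f)$ a *$j$-pair*. It can be placed arbitrarily far along the basis, with $x$ arbitrarily close to $L$ and $f$ arbitrarily close to $L'$.

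Fix an odd $k\ge3$ with $2^{13}/m_k<\eta$, and write $N=n_k$ and $\kappa=2^9$. Choose inductively $j_i$-pairs $(x_i,f_i)$ for $i=1,\dots,N$, supported in successive intervals, where

$$j_i:=\sigma(k;f_1,\dots,f_{i-1}).$$

Use $(L_1,L_1')$ for odd $i$ and $(L_2,L_2')$ for even $i$. By (D3), $\|\sum f_i\|\le m_k$.

We apply Lemma 5 to $u:=\sum(-1)^ix_i$ with $\theta=1/m_{k+1}$. The $j_i$ are distinct, and they exceed $k$ by (2). So for $h$ of weight greater than $k$, (5) gives $|h(Eu)|\le\kappa(\theta\nu(E)+1)$.

Now let $h$ have weight $k$. After shrinking $E$, we may suppose that $h=m_k^{-1}(g_1+\dots+g_N)$, with $(g_t)$ as in (D3). Let $r$ be the first index with $g_r\ne f_r$, or $r=N+1$ if there is none.

For $t<r$ we have $g_t(Eu)=(-1)^tf_t(Ex_t)$. This equals $(-1)^t$ for $t$ in an interval of indices. It vanishes for the other $t$, with at most two exceptions. These terms therefore add up to at most $1+2\kappa$ in absolute value.

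For $t\ge r$ and $(t,i)\ne(r,r)$, the weight $\sigma(k;g_1,\dots,g_{t-1})$ of $g_t$ differs from $j_i$, because $\sigma$ is injective. By (2) and (5), $|g_t(Ex_i)|\le\kappa/N^2$. Also $|g_r(Ex_r)|\le\kappa$.

Altogether $|h(Eu)|\le(1+4\kappa)/m_k\le\kappa$. Lemma 5 now gives $\|u\|\le2^{12}N/m_k^2$.

Let $\phi_1$ and $\phi_2$ be the sums of the $f_i$ over odd and even $i$ respectively. Let $v_1$ and $v_2$ be the corresponding sums of the $x_i$, multiplied by $2/N$. As $N$ is even, $\phi_a(v_b)=\delta_{ab}$, and

$$\|\phi_1+\phi_2\|\,\|v_1-v_2\|\le2^{13}/m_k<\eta .$$

These four vectors have norms bounded in terms of $N$, and can be made as close as we wish to their respective cones. Replacing them by nearby elements of the cones preserves (6). ■

For $X$ itself we have one further fact:

$$\text{every rational } f \text{ with }\|f\|_{X^*}<1\text{ belongs to } D. \tag{7}$$

Indeed, let $E$ be the range of $f$. The elements of $D$ supported in $E$ form a symmetric set which computes the norm on $\mathbb R^E$. By the bipolar theorem, their convex hull contains the open dual unit ball. A rational point in the convex hull of rational points is a rational convex combination of them, so (D1) applies.

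Below we identify $X^{**}$ with $X$.

**Lemma 10:** *Let $Y$ be $X$ or $X^*$. Let $W$ be a closed subspace of $Y$, with quotient map $\pi$ and annihilator $W^\perp\subset Y^*$. Let $K\subset Y/W$ be a convex cone containing a weakly null sequence $(z_n)$ of unit vectors. If $Y=X$, then $(\pi^{-1}K,W^\perp)$ is rich. If $Y=X^*$, then $(W^\perp,\pi^{-1}K)$ is rich.*

*Proof:* We first claim that, given $p$ and $\delta>0$, there is a weak neighbourhood $U(p,\delta)$ of $0$ in $Y/W$ with the following property. For each unit vector $z\in U(p,\delta)$ there are $a\in Y$ and $b\in W^\perp$ such that

$$\pi a=z,\qquad\|a\|\le2,\qquad\|b\|\le2,\qquad|b(z)-1|<\delta,$$

and the restrictions of $a$ and $b$ to $[1,p]$ have norm less than $\delta$.

Otherwise, since bounded sets are weakly metrizable, there is a weakly null sequence of unit vectors none of which admits such $a$ and $b$. Take liftings and norming functionals of norm one. Pass to weakly convergent subsequences and subtract the limits, which lie in $W$ and $W^\perp$ respectively. The resulting weakly null sequences give a contradiction.

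Now fix $d$ and $p_0$. Take an even $j$ with $n:=n_{j-1}\ge d$, and put $s:=s_j$ and $N:=n^s\le n_j$. We write $o(1)$ for errors which tend to $0$ with $\delta$, the number $j$ being fixed.

We may assume that $(z_n)$ is basic, with basis constant at most $2$. It is shrinking by reflexivity. So any $U(p,\delta)$ contains all unit vectors in the span of a sufficiently late tail of $(z_n)$.

We choose terms $w_1,\dots,w_N$ of $(z_n)$, in increasing order of index, and integers $p_0<p_1<\dots<p_N$. For an interval $I\subset[1,N]$ we write $w_I:=\sum_{r\in I}w_r$. Thus $w_I\in K$ and $\frac12\le\|w_I\|\le N$.

Given $p_{i-1}$, choose $w_i$ so late that $U(p_{i-1},\delta)$ contains all unit vectors spanned by $w_i$ and the terms after it. For each interval $I=[t,i]$, apply the claim to $w_I/\|w_I\|$ with $p=p_{t-1}$, and multiply the lifting by $\|w_I\|$. Then delete the first $p_{t-1}$ coordinates of both vectors and approximate by rational vectors. Choose $p_i$ beyond all their supports.

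For small $\delta$, this gives rational $a_I\in Y$ and $b_I\in Y^*$, supported in $(p_{t-1},p_i]$, with

$$\|a_I\|<3\|w_I\|,\qquad \|b_I\|<3,$$

$$\pi a_I=w_I+o(1),\qquad \operatorname{dist}(b_I,W^\perp)=o(1),\qquad b_I(a_I)=\|w_I\|+o(1).$$

If $I$ is partitioned into intervals $J_1,\dots,J_n$, then $\pi(a_I-\sum_t a_{J_t})=o(1)$. Since disjoint intervals give disjoint supports, it follows that

$$b_I\Big(\sum_t a_{J_t}\Big)=\|w_I\|+o(1),\qquad b_{J_t}(a_I)=\|w_{J_t}\|+o(1). \tag{8}$$

Divide $[1,N]$ into $n$ equal intervals, divide each of these in the same way, and continue. This gives a tree of height $s$ whose leaves are singletons.

*Case $Y=X$.* By (7) and (D2), the functional $\sum_r b_{\{r\}}$ has norm at most $3m_j$. It lies within $o(1)$ of $W^\perp$, and takes the value $N+o(1)$ at $\sum_r a_{\{r\}}$. So for small $\delta$,

$$\|w_{[1,N]}\|\ge N/(4m_j)>(n/2)^s .$$

The vectors at the leaves have norm one. Hence some node $I$, with children $J_1,\dots,J_n$, satisfies $\|w_I\|>(n/2)\max_t\|w_{J_t}\|$.

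Put $y_0:=\sum_ta_{J_t}$ and $g:=b_I/3\in D$. By (4), $[y_0]_d\le12\|w_I\|$. By (8), $g(y_0)\ge\|w_I\|/4$ for small $\delta$. So $y:=y_0/g(y_0)$ has $[y]_d\le48$. Moreover $y$ is within $o(1)$ of $\pi^{-1}K$, and $g$ is within $o(1)$ of $W^\perp$.

*Case $Y=X^*$.* By (7) and (D2), $\|\sum_ra_{\{r\}}\|\le3m_j$. So $\|w_{[1,N]}\|<2^s$ for small $\delta$. Hence some node $I$, with children $J_1,\dots,J_n$, satisfies $\|w_I\|<2\min_t\|w_{J_t}\|$.

Take a rational $c$ between $3\|w_I\|$ and $4\|w_I\|$. Put $g:=a_I/c\in D$ and $y_0:=n^{-1}\sum_tb_{J_t}\in X$. By (4), $[y_0]_d\le6$. By (8), $g(y_0)\ge1/9$ for small $\delta$. So $y:=y_0/g(y_0)$ has $[y]_d\le54$. Moreover $y$ is within $o(1)$ of $W^\perp$, and $g$ is within $o(1)$ of $\pi^{-1}K$.

In both cases $y$ and $g$ are supported beyond $p_0$, and $g(y)=1$. ■

We come to the main theorem. Call a closed convex cone $K$ *almost well-based* if there are a finite dimensional subspace $F\subset K$ and a continuous linear functional $\phi$ with

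$$\phi(k)\ge\operatorname{dist}(k,F)\qquad\text{for all }k\in K. \tag{9}$$

Necessarily $F=K\cap(-K)$. So a pointed cone is almost well-based only if it is well-based.

**Theorem 11:** *Let $Y$ be a quotient of a closed subspace of $X$ or of $X^*$. In particular, $Y$ may be the infinite dimensional separable reflexive space $X$ itself.*

*(a) If two closed convex cones in $Y$ are at a positive angle, then one of them is almost well-based.*

*(b) If $A_1,A_2\subset Y$ are closed and convex and $A_1+A_2$ has an interior point, then one of them contains a non-empty relatively open subset of a closed affine subspace of finite codimension.*

*(c) Every closed normal cone in $Y$ is well-based.*

*(d) Every non-empty closed convex subset of $Y$ with closed affine hull has non-empty relative interior.*

*Proof:* The class of spaces considered is closed under taking closed subspaces and duals. We may assume that $Y$ is infinite dimensional.

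(a) We prove this in $Y\times\mathbb R$ as well, for use in (b).

First, let $K$ be a closed convex cone in a separable reflexive space, containing no weakly null sequence of unit vectors. We show that $K$ is almost well-based. The subspace $F:=K\cap(-K)$ is finite dimensional. Let $K_0$ be the intersection of $K$ with a closed complement of $F$. Then $K=F+K_0$, and $K_0$ is pointed.

Suppose that $0$ lies in the closed convex hull of the unit vectors of $K_0$. Then it is an extreme point of that weakly compact set. By Milman's theorem it is a weak limit of a sequence of those unit vectors, which is excluded. So some $\phi$ dominates the norm on $K_0$. Redefining $\phi$ to vanish on $F$ gives (9).

It remains to show that two convex cones $K_1,K_2$ are not at a positive angle if each contains a weakly null sequence of unit vectors. The space $Y$ is a subspace of some $X/W$ or $X^*/W$. Let $\eta>0$.

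In $X/W$, apply Lemmas 9 and 10 to the pairs $(\pi^{-1}K_a,W^\perp)$. Since $\phi_1+\phi_2\in W^\perp$, (6) gives $\|\pi v_1\|\,\|\phi_1+\phi_2\|>\frac12$. Hence

$$\|\pi v_1-\pi v_2\|<2\eta\|\pi v_1\|,\qquad \pi v_1\in K_1,\quad\pi v_2\in K_2 .$$

In $X^*/W$, use the pairs $(W^\perp,\pi^{-1}K_1)$ and $(W^\perp,-\pi^{-1}K_2)$. Since $v_1-v_2\in W^\perp$, (6) gives $\|\pi\phi_1\|\,\|v_1-v_2\|>\frac12$. Hence

$$\|\pi\phi_1+\pi\phi_2\|<2\eta\|\pi\phi_1\|,\qquad\pi\phi_1\in K_1,\quad-\pi\phi_2\in K_2 .$$

This proves (a) in $Y$.

Finally, let $K_a\subset Y\times\mathbb R$ contain weakly null unit vectors $(z_n,t_n)$. After passing to a subsequence, $(z_n)$ is basic with basis constant at most $2$, $\|z_n\|\ge\frac12$ and $\sum|t_n|<\eta$. Every $z$ in the convex cone generated by the $z_n$ then has a companion $(z,t)\in K_a$ with $|t|\le8\eta\|z\|$. Apply the result just proved to the two cones in $Y$ obtained in this way. As $\eta$ is arbitrary, $K_1$ and $K_2$ are not at a positive angle.

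(b) The sets $(A_1\cap nB)+(A_2\cap nB)$ are weakly compact. By Baire's theorem, we may therefore assume that $A_1$ and $A_2$ are bounded. After translation, $0\in A_1\cap A_2$ and $A_1+A_2$ is a neighbourhood of $0$.

Consider the closed convex pointed cones

$$K_1:=\mathbb R_+(A_1\times\{1\}),\qquad K_2:=\mathbb R_+(A_2\times\{-1\}).$$

There is $r$ such that each $z\in Y\times\mathbb R$ can be written as $k_1+k_2$, with $k_a\in K_a$ and $\|k_2\|\le r\|z\|$. For $\phi\in K_1^+$ and $\psi\in K_2^+$,

$$\phi(z)=\phi(k_1)+\psi(k_2)+(\phi-\psi)(k_2)\ge-r\|\phi-\psi\|\,\|z\| .$$

Thus $\|\phi\|\le r\|\phi-\psi\|$, so $K_1^+$ and $K_2^+$ are at a positive angle in $Y^*\times\mathbb R$. By (a), one of them, say $K_1^+$, is almost well-based.

So there are $e\in Y\times\mathbb R$ and a finite dimensional $F$ with $\phi(e)\ge\operatorname{dist}(\phi,F)$ for all $\phi\in K_1^+$. Let $V$ be the annihilator of $F$ in $Y\times\mathbb R$. By the bipolar theorem, $e+(V\cap B)\subset K_1$. As $K_1$ is pointed, $e\ne0$, so $e=t(a,1)$ with $t>0$ and $a\in A_1$. Hence $A_1$ contains a ball about $a$ in the affine subspace $a+\{y\mid(y,0)\in V\}$, which has finite codimension.

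(c) Apply (a) to $S$ and $-S$.

(d) Let $A$ be such a set. After translating and passing to a subspace, we may assume that $0\in A$ and that $A$ spans $Y$. Then $Y$ is the union of the weakly compact sets $n\big((A\cap nB)-(A\cap nB)\big)$. So $A-A$ has an interior point.

By (b), $A$ contains a set $a+\varepsilon(V\cap B)$, where $V$ is a closed subspace of finite codimension. Choose $a_1,\dots,a_q\in A$ such that the vectors $a_i-a$ form a basis of a complement of $V$. The convex hull of these points and $a+\varepsilon(V\cap B)$ has an interior point. ■

Part (d) applies to every closed cone $P$ with $P-P=Y$. It also applies to every closed convex set $A$ of positive constant width for an equivalent norm, since $A-A$ is then a ball. Maluta and Yost [M-Y 1] showed that a space with an unconditional basis can be renormed to contain such a set with empty interior. By (d), their theorem does not extend to all infinite dimensional reflexive spaces with a basis.

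Recall that a space is *hereditarily indecomposable* if no two of its infinite dimensional subspaces are at a positive angle. The next example shows that this property does not imply Theorem 11(c). It also shows that the absence of unconditional basic sequences does not imply the conditions of Theorem 3.

**Example 12:** A reflexive hereditarily indecomposable space with a normal ordering cone for which some non-empty compact convex set has no super efficient point.

Let $S$ be the cone of vectors in $X_+$ with non-negative coordinates. Every element of $D_+$ is non-negative. So $\|s\|\le\|s+t\|$ for $s,t\in S$, and $S$ is normal. By Lemma 7, the unit vectors $e_n\in S$ tend weakly to $0$, so $S$ is not well-based. The proof of Theorem 3 now gives a compact ellipsoid with no super efficient point.

We check that $(V,X_+^*)$ is rich for every infinite dimensional subspace $V$ of $X_+$. Given $d$, $p$ and $\delta>0$, take $j,n,s,N$ and the tree of intervals as in Lemma 10. Choose successive unit vectors $u_1,\dots,u_N$, supported beyond $p$ and within $\delta$ of $V$.

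Since $V=-V$, we may change their signs so that $h_r(u_r)\ge\frac12$ for some $h_r\in D_+$ supported in the range of $u_r$. By (D2),

$$\|u_1+\dots+u_N\|\ge N/(2m_j)>(n/2)^s .$$

So at some node $I$, the vector $u_I:=\sum_{r\in I}u_r$ has norm greater than $n/2$ times the largest norm at its children. By (4), $[u_I]_d\le4\|u_I\|$.

Choose $g\in D_+$, supported in the range of $u_I$, with $|g(u_I)|\ge\frac12\|u_I\|\ge\frac12$. Then $y:=u_I/g(u_I)$ satisfies $g(y)=1$, $[y]_d\le8$ and $\operatorname{dist}(y,V)\le2N\delta$. This proves richness.

For infinite dimensional subspaces $V_1,V_2$ and any $\eta>0$, Lemma 9 now gives $v_a\in V_a$ with $\|v_1-v_2\|<2\eta\|v_1\|$. Hence $X_+$ is hereditarily indecomposable. ■

We return to vector optimization. In the spaces of Theorem 11, normality is exactly what the existence theorem requires. Moreover, for every ordering cone, super efficiency in a convex set is certified by one linear functional.

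**Theorem 13:** *Let $Y$ be as in Theorem 11, and let $S$ be any ordering cone in $Y$.*

*(a) Every non-empty closed bounded set has a super efficient point if and only if $S$ is normal. In that case, the super efficient points of each closed bounded convex set are norm dense in its efficient points.*

*(b) Let $C$ be convex and $x\in C$. Put $K:=\operatorname{cl}\operatorname{cone}(C-x)$ and $F:=K\cap(-K)$. Then $x\in SE(C,S)$ if and only if there is $\phi\in S^+$ with $\phi(C-x)\ge0$ such that either*

*(i) $\phi\in\operatorname{int}S^+$, or*

*(ii) $F$ is finite dimensional, $F\cap S=\{0\}$, and $\phi(k)\ge\operatorname{dist}(k,F)$ for all $k\in K$.*

*Proof:* (a) If $S$ is normal, apply Theorem 11(c) and Theorem 2. If it is not normal, it is not well-based, and the proof of Theorem 3 gives a compact convex set with no super efficient point.

(b) Let $x\in SE(C,S)$. If $S$ is well-based, Theorem 2(c) gives (i). Otherwise Theorem 11(a), applied to $K$ and $-S$, shows that $F$ is finite dimensional and gives $\psi$ with $\psi(k)\ge\operatorname{dist}(k,F)$ on $K$. By (1), $-\psi=\chi-\phi$ with $\chi\in K^+$ and $\phi\in S^+$. Then $\phi=\psi+\chi$ satisfies the inequality in (ii). Clearly $F\cap S=\{0\}$.

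Conversely, (i) implies super efficiency by Theorem 2(c). Assume (ii). Since $F$ is finite dimensional and $S$ is closed, there is $c$ with $\|s\|\le c\operatorname{dist}(s,F)$ on $S$. For $k\in K$ and $s\in S$ we have $\operatorname{dist}(k,F)\le\phi(k+s)$. Therefore

$$\|s\|\le c\big(\|k+s\|+\operatorname{dist}(k,F)\big)\le c(1+\|\phi\|)\|k+s\| .$$

So $K$ and $-S$ are at a positive angle. ■

We finish with the constrained problem

$$\text{(VMP)}\qquad\min{}_S\{f(x)\mid g(x)\le_P0,\ x\in C\}.$$

Here $C$ is a convex subset of a linear space, $Z$ is a normed space with ordering cone $P$, and $f:C\to Y$ and $g:C\to Z$ are convex for the respective orders. Following [B-Z 2], a point $x_0$ of the feasible set $\Omega$ is a *super efficient solution* if $f(x_0)\in SE(f(\Omega)+S,S)$. Theorems 6 and 7 of [B-Z 2] prove the equivalence below, in any normed space $Y$, under the additional assumption that $S$ has a bounded base.

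**Theorem 14:** *Let $Y$ be as in Theorem 11, and let $S$ be any ordering cone in $Y$. Suppose that $g(\tilde x)\in-\operatorname{int}P$ for some $\tilde x\in C$. For a feasible point $x_0$ the following are equivalent.*

*(a) $x_0$ is a super efficient solution of* (VMP).

*(b) There is a continuous linear $T:Z\to Y$, with $T(P)\subset S$ and $T[g(x_0)]=0$, such that $x_0$ is a super efficient solution of $\min_S\{f(x)+T[g(x)]\mid x\in C\}$.*

*(c) There are $\phi\in\operatorname{int}S^+$ and $\psi_0\in P^+$ such that $(x_0,\psi_0)$ is a saddle point of $\phi[f(x)]+\psi[g(x)]$ on $C\times P^+$.*

*Proof:* In (a) and in (b), the point $f(x_0)$ is super efficient in a set containing $f(x_0)+S$. Hence $S$ is normal, and so it is well-based by Theorem 11(c). In (c), $\operatorname{int}S^+\ne\emptyset$, so $S$ is again well-based. Thus each of the three statements implies that $S$ has a bounded base, and Theorems 6 and 7 of [B-Z 2] then give the other two. ■
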